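# A Short Convergence Proof for the Hierarchical Constrained Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract** The hierarchical constrained Newton method of Wang and Taylor computes the nonparametric maximum likelihood estimate of a survival function from interval-censored data. We give a short, self-contained proof of all three parts of their convergence theorem. The setting is that of their algorithm: layers are updated from the bottom up, and block masses have a fixed positive lower bound. The proof rests on one observation: after an update, the average gradient of a block is almost as large as that of its best subblock before the update. Applied along a single branch of the hierarchy, this bounds the largest gradient directly, and the blockwise equilibria follow. No bound on the Hessian is needed. The same inequality shows that the error in log-likelihood after $s$ iterations is $O(1/s)$.

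**Keywords:** Nonparametric maximum likelihood; interval censoring; constrained Newton method; hierarchical mixture; global convergence

## 1 Introduction

When subjects are examined only at follow-up visits, an event time is known only to lie in an interval. Finding the nonparametric maximum likelihood estimate (NPMLE) of the survival function then amounts to fitting the proportions of a large mixture. Methods for this task include the EM algorithm (Turnbull, 1976), the iterative convex minorant algorithm (Jongbloed, 1998) and the constrained Newton method (Wang, 2007, 2008). The hierarchical constrained Newton method (HCNM) of Wang and Taylor (2013) arranges the components in a tree of blocks, as Pilla and Lindsay (2001) had done for EM. It replaces one large Newton problem by many small ones.

Theorem 1 of Wang and Taylor (2013) states that every block approaches an equilibrium, that the largest gradient tends to the sample size, and that the log-likelihood tends to its maximum. Their proof, the only one we know, takes these statements in that order. It uses a Hessian bound on a level set, a bound on the number of backtracking steps, and an estimate of the likelihood gain, referring to Wang (2007) for all three arguments. A further lemma reformulates the approach to equilibrium. Equilibrium is then proved by contradiction and propagated through the tree. Since different layers are examined at different intermediate iterates, the propagation also needs a comparison between those iterates, which is left implicit.

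We prove the statement about the largest gradient first, by following one branch of the tree in the order in which the algorithm visits it. Each average gradient is evaluated at the moment when the algorithm uses it, so the estimates for successive layers simply multiply. The Hessian bound, the equilibrium lemma and the contradiction all disappear. What remains is the optimality condition of a least squares problem, tested at two points.

The first test gives Lemma 1, which adapts a standard line search argument (Tseng and Yun, 2009; Lee et al., 2014). Measuring steps in the local Hessian norm comes from the theory of self-concordant functions (Nesterov, 2004; Tran-Dinh et al., 2015). Wang et al. (2021) used that theory to obtain rates for a different, non-hierarchical Newton method for mixtures. Damping simultaneous updates by the number of blocks is familiar from additive Schwarz methods (see Park, 2020). Our contribution is the second test, Lemma 2, and its use along a branch. No result from these works is assumed below.

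Sections 2 and 3 describe the estimation problem and the algorithm. Section 4 contains the proof, and Section 5 comments on its scope.

## 2 The nonparametric likelihood

Let $O_1,\ldots,O_n$ be the censoring intervals. Among their nonempty intersections, those that contain no other are called maximal intersection intervals. They are pairwise disjoint, and we list them from left to right as $I_1,\ldots,I_m$. The case $m=1$ is trivial, so let $m\ge2$. Put $\delta_{ij}=1$ if $I_j\subseteq O_i$, and $\delta_{ij}=0$ otherwise. An NPMLE $\hat{\mathbf p}$ maximizes the concave function

$$
\ell(\mathbf p)=\sum_{i=1}^n\log f_i(\mathbf p)\le 0,\qquad f_i(\mathbf p)=\sum_{j=1}^m\delta_{ij}p_j,
$$

over probability vectors $\mathbf p$.

When $\ell(\mathbf p)>-\infty$, let $\mathbf S=\mathbf S(\mathbf p)$ be the nonnegative matrix with entries $\delta_{ij}/f_i(\mathbf p)$. Write $\mathbf g=\mathbf g(\mathbf p)$ for the gradient of $\ell$, and $g^*=\max_j g_j$. Then

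$$
\mathbf S\mathbf p=\mathbf 1,\qquad \mathbf g=\mathbf S^\top\mathbf 1,\qquad n=\mathbf g^\top\mathbf p\le g^*. \tag{1}
$$

## 3 The hierarchical algorithm

This section restates Algorithm 2 of Wang and Taylor (2013). Fix $0<\alpha<\frac12$, $0<\sigma<1$ and $0<\gamma\le1$.

### 3.1 Updating a layer

A block is a nonempty set $B\subseteq\{1,\ldots,m\}$. Let $\mathbf p_B$ be $\mathbf p$ with its entries outside $B$ set to zero. The mass, conditional distribution and average gradient of $B$ are

$$
\pi_B=\sum_{j\in B}p_j,\qquad \mathbf q_B=\mathbf p_B/\pi_B,\qquad \bar g_B=\mathbf g^\top\mathbf q_B .
$$

For an atomic block $\{j\}$, take $\mathbf q_{\{j\}}$ to be the $j$th unit vector even if $p_j=0$, so that $\bar g_{\{j\}}=g_j$.

A layer is a family of disjoint blocks of total mass one, each partitioned into subblocks. The ways of redistributing the mass of $B$ among its subblocks form the convex set

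$$
X_B=\operatorname{conv}\{\pi_B\mathbf q_C: C\text{ is a subblock of }B\},
$$

which contains $\mathbf p_B$. An *update* of the layer finds, for each of its blocks,

$$
\mathbf x_B\in\arg\min_{\mathbf x\in X_B}\|\mathbf S(\mathbf x-\mathbf p_B)-\mathbf 1\|^2. \tag{2}
$$

It then sets $\boldsymbol\eta=\sum_B(\mathbf x_B-\mathbf p_B)$ and moves to $\mathbf p^+=\mathbf p+t\boldsymbol\eta$, where $t$ is the first of $1,\sigma,\sigma^2,\ldots$ that satisfies

$$
\ell(\mathbf p+t\boldsymbol\eta)-\ell(\mathbf p)\ge\alpha t\,\mathbf g^\top\boldsymbol\eta. \tag{3}
$$

With $\mathbf x=\sum_C\pi'_C\mathbf q_C$, these are problem (11) and line search (13) of Wang and Taylor.

### 3.2 Traversing the hierarchy

**Algorithm 1 (HCNM)** Start from $\mathbf p_0$ with $\ell(\mathbf p_0)>-\infty$. For $s=0,1,\ldots$, do the following.

*Step 1:* between each two consecutive indices in the support of $\mathbf p_s$, endpoints included, choose an index that maximizes $g_j(\mathbf p_s)$. Add these indices to the support to form $\mathcal J_s^+$.

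*Step 2:* let layer 0 consist of the atomic blocks of $\mathcal J_s^+$. Form each further layer by grouping neighboring blocks of the previous one into fewer blocks, until only $\mathcal J_s^+$ remains. Require $\pi_B(\mathbf p_s)\ge\gamma$ for all blocks in layer 1.

*Step 3:* starting from $\mathbf p_s$, update layers $1,2,\ldots$ in turn, each once or twice. Call the result $\mathbf p_{s+1}$.

The stopping test is omitted because the theorem concerns $s\to\infty$. If the first update of a layer empties a non-atomic subblock $C$, the second may either omit $C$ or retain its former $\mathbf q_C$. The proof covers both conventions.

Each iteration has at most $2m$ updates. We need two more properties of the construction.

(i) *While a layer is being updated, each of its blocks has mass at least $\gamma$, so it has at most $1/\gamma$ blocks.* Indeed, its blocks are unions of blocks of layer 1, and an update preserves all masses in its own layer and above.

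(ii) *Some $j\in\mathcal J_s^+$ has $g_j(\mathbf p_s)=g^*(\mathbf p_s)$.* It suffices that the support contain $1$ and $m$, a fact noted by Wang (2008), since Step 1 then searches all indices. One of the intervals $O_i$ whose intersection is $I_1$ fails to contain $I_2$, and hence contains no later $I_j$. For this $i$ we have $f_i=p_1$, so a finite log-likelihood forces $p_1>0$. By symmetry, $p_m>0$.

## 4 Convergence analysis: a single-branch approach

Follow the atom with the largest gradient up the hierarchy. Its block starts with average gradient $g^*(\mathbf p_s)$ and ends, at the root, with average gradient exactly $n$. We show that little is lost on the way when the likelihood gain is small.

For a given update, write

$$
\mathbf u_B=\mathbf S(\mathbf x_B-\mathbf p_B),\qquad \mathbf v=\sum_B\mathbf u_B=\mathbf S\boldsymbol\eta,
$$

so that $f_i(\mathbf p+t\boldsymbol\eta)=(1+tv_i)f_i(\mathbf p)$. The first-order optimality condition for (2) is

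$$
(\mathbf 1-\mathbf u_B)^\top\mathbf S\mathbf x\le(\mathbf 1-\mathbf u_B)^\top\mathbf S\mathbf x_B\qquad\text{for all }\mathbf x\in X_B. \tag{4}
$$

We first test it at the current allocation.

**Lemma 1** *Every line search terminates, and no update decreases $\ell$. In each update of iteration $s$, all entries of $\mathbf v$ and of every $\mathbf u_B$ have absolute value at most*

$$
\varepsilon_s=\left[\frac{2\{\ell(\mathbf p_{s+1})-\ell(\mathbf p_s)\}}{\alpha\sigma\gamma^2}\right]^{1/2}.
$$

*Moreover, $\varepsilon_s\to0$.*

*Proof* Put $h=\mathbf g^\top\boldsymbol\eta=\mathbf 1^\top\mathbf v$. Taking $\mathbf x=\mathbf p_B$ in (4) gives $\|\mathbf u_B\|^2\le\mathbf 1^\top\mathbf u_B$. Summing over the blocks, and then using (i) and the Cauchy–Schwarz inequality, we obtain

$$
\sum_B\|\mathbf u_B\|^2\le h,\qquad \|\mathbf v\|^2\le h/\gamma. \tag{5}
$$

We have $v_i\ge-1$, because $\mathbf 1+\mathbf v=\mathbf S\sum_B\mathbf x_B\ge\mathbf 0$. Since $\log(1+z)\ge z-z^2$ for $z\ge-\frac12$, every $0<t\le\gamma/2$ satisfies

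$$
\ell(\mathbf p+t\boldsymbol\eta)-\ell(\mathbf p)=\sum_i\log(1+tv_i)\ge th-t^2h/\gamma\ge th/2,
$$

and so passes (3). The search therefore stops with $t\ge\sigma\gamma/2$, and the update gains at least $\alpha\sigma\gamma h/2\ge0$.

The whole iteration gains at least as much as any one of its updates. Hence $h\le h/\gamma\le\varepsilon_s^2$, and (5) bounds the entries. Finally, $\ell(\mathbf p_s)$ is nondecreasing and at most zero, so its increments tend to zero. ∎

Next we test (4) at the allocation that gives all the mass of a block to one subblock. Put $c=3n/\gamma$.

**Lemma 2** *Let $\mathbf p\mapsto\mathbf p^+$ be an update in iteration $s$, and let $B$ be a block of the updated layer. Let $C$ be either $B$ itself or a subblock of $B$ that is atomic or has positive mass at $\mathbf p$. Then*

$$
\bar g_B(\mathbf p^+)+c\ \ge\ (1-\varepsilon_s)\{\bar g_C(\mathbf p)+c\}.
$$

*Proof* Write $\mathbf u=\mathbf u_B$ and $\varepsilon=\varepsilon_s$. Let

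$$
\mathbf a=\mathbf S(\mathbf p)\,\mathbf p_B,\qquad \mathbf a^+=\mathbf S(\mathbf p^+)\,\mathbf p^+_B .
$$

Their $i$th entries are the fractions of $f_i$ contributed by $B$ before and after the update, so they lie in $[0,1]$. They are related by $(1+tv_i)a_i^+=a_i+tu_i$, whence $a_i\le a_i^++2\varepsilon$ by Lemma 1. Thus

$$
(1-u_i)(a_i+u_i)=a_i+u_i(1-a_i)-u_i^2\le a_i+\varepsilon\le a_i^++3\varepsilon. \tag{6}
$$

Now take $\mathbf x=\pi_B\mathbf q_C\in X_B$. The vector $\mathbf S\mathbf x$ is nonnegative with sum $\pi_B\bar g_C(\mathbf p)$, and $\mathbf S\mathbf x_B=\mathbf a+\mathbf u$. The entries of $\mathbf a^+$ sum to $\pi_B\bar g_B(\mathbf p^+)$, since the update preserves $\pi_B$. By (4) and (6),

$$
(1-\varepsilon)\pi_B\bar g_C(\mathbf p)\le(\mathbf 1-\mathbf u)^\top\mathbf S\mathbf x\le(\mathbf 1-\mathbf u)^\top(\mathbf a+\mathbf u)\le\pi_B\bar g_B(\mathbf p^+)+3n\varepsilon .
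$$

Dividing by $\pi_B\ge\gamma$ gives $(1-\varepsilon)\bar g_C(\mathbf p)\le\bar g_B(\mathbf p^+)+c\varepsilon$, which is the claim. ∎

The following is Wang and Taylor's notion of approaching equilibrium, worded so that the blocks may change with $s$.

**Definition 1** Blocks $B_s$, each with a given partition, *approach equilibrium* if, for every choice of subblocks $C_s$ of $B_s$,

$$
\limsup_{s\to\infty}\{\bar g_{C_s}(\mathbf p_s)-\bar g_{B_s}(\mathbf p_s)\}\le0,
$$

and this difference tends to zero whenever $\pi_{C_s}(\mathbf p_s)$ is bounded away from zero.

**Theorem 1** (Wang and Taylor, 2013) *For every sequence $\{\mathbf p_s\}$ generated by Algorithm 1, the following hold as $s\to\infty$:*

(a) *any blocks $B_s$, with $B_s$ taken from the hierarchy of iteration $s$, approach equilibrium for their partitions;*

(b) $g^*(\mathbf p_s)\to n$;

(c) $\ell(\mathbf p_s)\to\ell(\hat{\mathbf p})$.

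*Proof* We begin with (b). Take $s$ large enough that $\varepsilon_s<1$, and choose $j$ as in (ii). Put $G_0=\bar g_{\{j\}}(\mathbf p_s)=g^*(\mathbf p_s)$. Just after the $r$th update of iteration $s$, let $G_r$ be the average gradient of the block containing $j$ in the layer just updated.

Each block in this sequence is a subblock of the next, or equals it when a layer is updated twice. All but the initial atom have positive mass, by (i). So Lemma 2 gives

$$
G_r+c\ge(1-\varepsilon_s)(G_{r-1}+c).
$$

The last block is the root, whose average gradient is $n$ by (1). If $N\le2m$ bounds the number of updates per iteration, it follows that

$$
n+c\ \ge\ (1-\varepsilon_s)^N\{g^*(\mathbf p_s)+c\}. \tag{7}
$$

Since $\varepsilon_s\to0$ and $g^*\ge n$, we conclude that $d_s:=g^*(\mathbf p_s)-n\to0$.

Statement (c) follows from the usual concavity bound (Lindsay, 1995):

$$
0\le\ell(\hat{\mathbf p})-\ell(\mathbf p_s)\le\mathbf g(\mathbf p_s)^\top(\hat{\mathbf p}-\mathbf p_s)\le d_s. \tag{8}
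$$

For (a), evaluate everything at $\mathbf p_s$. No average gradient exceeds $g^*$, and any block $A$ of positive mass satisfies

$$
\pi_A(g^*-\bar g_A)=\sum_{k\in A}p_k(g^*-g_k)\le\sum_{k=1}^mp_k(g^*-g_k)=d_s .
$$

Blocks in layer 0 have only the trivial partition. Any other block $B$ of the hierarchy has $\pi_B\ge\gamma$, so each of its subblocks $C$ satisfies

$$
\bar g_C-\bar g_B\le g^*-\bar g_B\le d_s/\gamma .
$$

If $\pi_C>0$, we also have $\bar g_B-\bar g_C\le g^*-\bar g_C\le d_s/\pi_C$. As $d_s\to0$, both requirements of Definition 1 hold. ∎

Inequality (7) also yields a rate, through a standard recursion (Nesterov, 2004).

**Corollary 1** *Let $D_s=\ell(\hat{\mathbf p})-\ell(\mathbf p_s)$, and suppose that Algorithm 1 makes at most $N$ updates per iteration. Then, for $s\ge1$,*

$$
D_s\le\frac Ks,\qquad K=\frac{2N^2(n+c+D_0)^2}{\alpha\sigma\gamma^2}.
$$

*Proof* If $\varepsilon_s<1$, then (7) and $(1-\varepsilon_s)^N\ge1-N\varepsilon_s$ give $N\varepsilon_s\ge d_s/(n+c+d_s)$. This inequality is trivial if $\varepsilon_s\ge1$. By (8) and $D_s\le D_0$, its right side is at least $D_s/(n+c+D_0)$. The definition of $\varepsilon_s$ now gives $D_s-D_{s+1}\ge D_s^2/K$. Hence $1/D_{s+1}-1/D_s\ge1/K$ as long as $D_{s+1}>0$, and summing proves the bound. ∎

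## 5 Concluding remarks

Theorem 1(a) concerns the iterates $\mathbf p_s$, whereas Wang and Taylor's argument examines each block at the intermediate point $\mathbf p$ where its layer is about to be updated. Their limit at those points is also contained in the proof above. Using the bound $a_i+\varepsilon$ in (6) gives $(1-\varepsilon_s)\bar g_C(\mathbf p)\le\bar g_B(\mathbf p)+n\varepsilon_s/\gamma$. Since $\bar g_B\le n/\gamma$, for $\varepsilon_s<1$ we get

$$
0\le\max_C\bar g_C(\mathbf p)-\bar g_B(\mathbf p)\le\frac{2n\varepsilon_s}{\gamma(1-\varepsilon_s)}\to0 .
$$

The proof uses the bottom-up order, the mass bound $\gamma$ and exact solutions of the least squares problems (2). All three belong to the algorithm for which the original theorem is stated. Wang and Taylor also mention variants with other orders of traversal, overlapping blocks or a continuous support space, and we make no claim about those. Corollary 1 is a worst-case bound, and it does not explain the very small iteration counts in their experiments.
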